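# Universality of Belief Propagation Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed points of loopy belief propagation (BP) are the stationary points of one unconstrained function, the Bethe log-partition function. One may hope that the special form of this function restricts its stationary points. We show that it does not. For every polynomial $f$ tending to $-\infty$ at infinity, we construct a strictly positive pairwise model of treewidth two whose BP fixed points reproduce exactly the critical points and critical values of $f$. We deduce that the optimal and the non-optimal fixed points can be homeomorphic to any two non-empty compact real algebraic sets. The existence of the function imposes one restriction: if all fixed points are optimal, there is only one. Thus, a closed smooth manifold is homeomorphic to the fixed point set of some model if and only if it is a point or is disconnected. Finally, deciding whether BP has more than one fixed point is exactly as hard as deciding whether an arbitrary system of polynomial equations has a real solution. This holds even for binary variables and a fixed finite set of positive factors.

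## 1 Introduction

Belief propagation (Pearl, 1988) approximates the marginals and the partition function of a graphical model by solving a system of fixed point equations. On a tree the solution is unique and exact. On a graph with cycles there may be many solutions, and much of the theory of BP tries to describe them.

Two structural facts are known. The fixed points are the stationary points of the Bethe free energy on the local polytope (Yedidia et al., 2005). They are also the stationary points of an unconstrained function of the messages, a linear combination of local log-partition functions (Werner, 2010). Werner called this the primal view. He raised the question of what is gained by having a single function in place of a system of unrelated equations.

Existing results on the set of fixed points mostly concern weak interactions, generic parameters or binary pairwise models. Sufficient conditions for uniqueness are given in (Heskes, 2004; Mooij & Kappen, 2007). An index formula shows that the number of fixed points is generically odd (Watanabe & Fukumizu, 2009). For binary pairwise models, (Knoll et al., 2018) enumerate the fixed points numerically, (Watanabe, 2026a) counts the complex ones, and (Watanabe, 2026b) studies finiteness and rigidity. On sparse binary models with bounded potentials, one approximate fixed point can be found efficiently (Shin, 2014). To our knowledge, it was not known which sets can occur in general, nor how hard it is to decide uniqueness.

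Our main result is a converse to Werner's theorem: the critical points and values of every polynomial that tends to $-\infty$ at infinity are those of some primal function (Theorem 1). The construction is exact, uses no zero potentials and creates no additional fixed points. Moreover, the set of optimal fixed points attracts the BP iteration.

This lets us answer Werner's question in two precise senses. Topologically, the single function yields exactly one restriction on the algebraic sets formed by the optimal and non-optimal fixed points (Theorems 2 and 3). Computationally, deciding whether a second fixed point exists is complete for the existential theory of the reals, and so is comparing the Bethe partition function with a given number (Theorem 4).

Universality theorems of this kind go back to (Mnëv, 1988). The closest analogues concern Nash equilibria (Datta, 2003; Schaefer & Štefankovič, 2017), whose equations need not come from a single function. We build on the fact that BP on one cycle is a power iteration (Weiss, 2000). Factors with many attached loops appear in (Chertkov et al., 2020), and BP fixed points are related to matrix norms in (Galanis et al., 2015).

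## 2 Real algebraic sets

An *algebraic set* is the zero set of a real polynomial. A polynomial is *coercive* if it tends to $+\infty$ at infinity. The set of critical points of $f$ is denoted $\operatorname{Crit} f$.

### 2.1 Standard facts

For the first four facts, see (Bochnak et al., 1998).

**(F1)** A polynomial has finitely many critical values. Hence a coercive polynomial has a compact critical set.

**(F2)** *Łojasiewicz inequality.* Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $h=0$. Then $|g|^N\le C|h|$ for some $N,C$.

**(F3)** If $f,g$ are coercive, then outside some ball $a\nabla f+b\nabla g\neq0$ for all $a,b\ge0$ that are not both zero. Indeed, otherwise curve selection gives a semialgebraic curve of exceptional points going to infinity. Along it, both $f$ and $g$ eventually have positive derivative, a contradiction.

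**(F4)** A compact semialgebraic set is a retract of a neighborhood. If it is a non-empty union of connected components of an algebraic set and has dimension $d$, then its $d$-th homology modulo 2 is non-zero. The latter follows from the fundamental class of its Zariski closure.

**(F5)** If $Y\subset\mathbb R^n$ is compact and algebraic, there are $R>0$ and a polynomial map $\pi$ with $|z|^2+|\pi(z)|^2=R^2$ on $Y$. This holds because a polynomial that is positive on $Y$, here $R^2-|z|^2$, agrees on $Y$ with a sum of squares (Schmüdgen, 1991). In particular, $Y$ is homeomorphic to an algebraic subset of a round sphere.

### 2.2 Admissible polynomials

Let $M$ be the product of $s$ unit spheres in $\mathbb R^q$. We call the components of $u=(u^1,\dots,u^s)\in M$ *blocks*. Let $M_+$ be the part of $M$ where all $sq$ coordinates are positive. A function on $M$ is *even* if it is unchanged by negating any block. We write $\pm M_+$ for the union of the images of $M_+$ under such negations.

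For all large $k$, an even polynomial on $M$ is the restriction of a unique form of degree $2k$ in each block. We call the polynomial *admissible* if, for some $k\ge q$, every monomial of this multidegree has a positive coefficient. The same then holds for all larger $k$.

The next lemma shows that admissibility leaves much freedom inside $M_+$.

**Lemma 1.** *Let $B$ be admissible. Let $\Psi\ge B$ be a smooth even function equal to $B$ outside $\pm M_+$. Then every even polynomial close enough to $\Psi$ in the $C^{sq}$ norm is admissible.*

*Proof.* Let $I$ range over the sets of coordinates that meet each block in an even number of elements, and put $u_I=\prod_{i\in I}u_i$. For a function $g$ on $M$, define
$$g_I(u)=\mathbb E[\,\tau_I\, g(\tau u)\,]/u_I,\qquad u\in M_+,$$
where $\tau$ changes the signs of the coordinates independently at random. An even form $Q$ decomposes as $Q=\sum_I u_IQ_I$, and each $Q_I$ is a form in the squares $u_i^2$. These squares range over a product of simplices.

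Since $B$ is admissible, all $B_I\ge c$ for some $c>0$. Also $(\Psi-B)_I\ge0$, because only signs that are constant on blocks contribute, and for them $\tau_I=1$.

Extend smooth functions from $M$ to $\mathbb R^{sq}$ radially, with a fixed cutoff. Then $g_I(u)$ is an average of values of the mixed derivative $\partial_I g$. Hence $|g_I|$ is bounded by a constant times the $C^{sq}$ norm of $g$. Taking $g=Q-\Psi$, we obtain $Q_I\ge c/2$ on $M_+$, and thus on the closed simplices.

By Pólya's theorem (Hardy et al., 1952, §2.24), whose proof applies to each block simultaneously, multiplying $Q_I$ by a high power of $\prod_t|u^t|^2$ makes all its coefficients positive. So $Q$ is admissible. ∎

## 3 Belief propagation

### 3.1 The algorithm and its fixed points

A *model* consists of a hypergraph $(V,E)$, finite domains $X_v$, and strictly positive potentials $\psi_v=e^{\theta_v}$ and $\psi_a=e^{\theta_a}$ for $v\in V$ and $a\in E$. Let $n_v$ be the number of hyperedges containing $v$.

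Messages are positive functions $m_{av}$ on $X_v$, considered up to scale. They encode the reparameterization $\alpha_{av}=-\log m_{av}$. Put $\bar m_{va}=\psi_v\prod_{b\ni v,\,b\ne a}m_{bv}$. The BP update is
$$m_{av}(x_v)\propto\sum_{x_{a\setminus v}}\psi_a(x_a)\prod_{w\in a\setminus v}\bar m_{wa}(x_w).\tag{1}$$
Let $\mathrm{Fix}$ be the set of positive solutions of (1), with each message normalized to sum to one.

The normalized right-hand side of (1) is bounded below by a positive constant. Thus $\mathrm{Fix}$ is compact. It is also open in the set of all real solutions of the cross-multiplied equations. So it is a union of connected components of an algebraic set.

### 3.2 Primal and dual interpretation

Define
$$Z_a=\sum_{x_a}\psi_a\prod_{v\in a}\bar m_{va},\qquad Z_v=\sum_{x_v}\psi_v\prod_{a\ni v}m_{av},\qquad \tilde Z=\prod_{a}Z_a\prod_vZ_v^{1-n_v}.\tag{2}$$
The function $\tilde Z$ is rational and does not depend on the scale of the messages. Its logarithm is the primal function of (Werner, 2010). Fixed points are stationary points of $\tilde Z$, and the converse holds when all $n_v\ge2$, as in the models we construct. In particular, $\tilde Z$ is constant on each connected component of $\mathrm{Fix}$.

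The dual objective is $\theta\mu+\tilde H(\mu)$, where $\mu$ ranges over positive locally consistent beliefs and
$$\tilde H(\mu)=\sum_aH(\mu_a)+\sum_v(1-n_v)H(\mu_v)$$
is the Bethe entropy. Its stationary points correspond one-to-one to $\mathrm{Fix}$, and its maximum is attained at one of them (Yedidia et al., 2005). At corresponding points it equals $\log\tilde Z$ (Werner, 2010).

Let $\mathrm{Opt}$ be the set of fixed points with the largest $\tilde Z$. We call them *optimal*. They are the global minimizers of the Bethe free energy, and their value of $\tilde Z$ is the *Bethe partition function* $Z_{\rm B}$.

### 3.3 Pairwise form

Let $W=I+\varepsilon\mathbf 1\mathbf 1^\top$. If $\varepsilon>0$ is small, applying $W^{-1}$ to any indices of a given positive tensor leaves it positive.

A factor $\psi_a$ can therefore be replaced by a star. Its center is a new variable $h\in\prod_{v\in a}X_v$, whose unary potential is $\psi_a$ with $W^{-1}$ applied to every index. Its edges have potentials $W(h_v,x_v)$. Summing out $h$ returns $\psi_a$.

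Passing messages into the center and out again performs the updates (1) for $a$. At a fixed point, the star contributes exactly $Z_a$ to (2). Hence this replacement preserves $\mathrm{Fix}$ and the values of $\tilde Z$ on it.

## 4 Models with a prescribed primal function

### 4.1 Hubs

Let $Q$ be admissible, written as a form of degree $2k$ in each of $s$ blocks. We take $sk$ *loops* and assign $k$ of them to each block. We write $i\sim j$ if two distinct loops belong to the same block. Loop $j$ has two variables $v_j,v'_j$ with $q$ states each.

A tensor on all these variables that is symmetric in each pair $(v_j,v_j')$ is the same thing as a multilinear function of symmetric $q\times q$ matrices $\rho_1,\dots,\rho_{sk}$. Let $A^Q$ be the polarization of $Q$, symmetric in the $2k$ indices of each block. Its entries are positive. Put
$$A=A^Q+K\sum_{i\sim j,\ i<j}\operatorname{tr}(\rho_i\rho_j)\prod_{l\ne i,j}\operatorname{tr}\rho_l+\Lambda\prod_l\operatorname{tr}\rho_l,\tag{3}$$
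where $K>0$ and $\Lambda\ge0$. The added terms have non-negative entries, so $A$ is positive. If $\rho_j=u^t(u^t)^\top$ for every loop $j$ of every block $t$, then $A=c+Q(u)$ with $c=Ks\binom k2+\Lambda$.

We choose $K$ so large that
$$A(\dots,D,\dots,D,\dots)>0\tag{4}$$
whenever a non-zero traceless symmetric matrix $D$ is put in two places $i\sim j$, and matrices $yy^\top$ with $|y|=1$ in the other places. This is possible because the added terms contribute exactly $K\operatorname{tr}D^2$, while $A^Q$ contributes $O(\operatorname{tr}D^2)$.

The *hub* for $Q$ is the following model. All unary potentials equal 1. Each pair $(v_j,v'_j)$ carries the factor $W$. One further factor $T$ joins all the variables. It is obtained from $A$ by applying $W^{-1}$ to every index $v_j$. The number $\varepsilon$ in $W$ is chosen last, so that $T$ is positive.

**Lemma 2.** *The set $\mathrm{Fix}$ of the hub is homeomorphic to the set of critical points of $Q$ on $M_+$. At corresponding points, $\tilde Z=c+Q$.*

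*Proof.* Let $u_j$ and $y_j$ be the messages to $v'_j$ from $W$ and from $T$, scaled to unit length. At a fixed point, the message from $W$ to $v_j$ is $Wy_j$. Contracting $T$ with $Wy_j$ and $u_j$ is the same as contracting $A$ with $y_j$ and $u_j$.

Let $A_j$ be the matrix left after contracting $A$ in this way in all loops except $j$. Then $T$ sends $W^{-1}A_ju_j$ to $v_j$, and the remaining fixed point equations are
$$u_j\propto A_ju_j,\qquad y_j\propto A_jy_j.\tag{5}$$
Whatever the other messages are, $A_j$ is symmetric and has positive entries. By the Perron–Frobenius theorem, $u_j=y_j$, and this vector maximizes the quadratic form of $A_j$ on the unit sphere. Put $\rho_j=u_ju_j^\top$.

Take $i\sim j$. With the other arguments fixed, $A$ is a symmetric bilinear form $\beta$ in places $i$ and $j$. The two maximizing properties give
$$\beta(\rho_i,\rho_j)\ge\beta(\rho_j,\rho_j),\qquad \beta(\rho_i,\rho_j)\ge\beta(\rho_i,\rho_i).$$
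Adding them yields $\beta(D,D)\le0$ for $D=\rho_i-\rho_j$. By (4), $D=0$. Hence all loops of block $t$ carry one vector $u^t$, and we obtain a point $u\in M_+$.

Now consider any messages of this form. By symmetry among the loops, the spherical gradient of $c+Q$ in block $t$ is $2k$ times the component of $A_ju^t$ orthogonal to $u^t$, for any loop $j$ of that block. Thus (5) holds if and only if $u$ is critical for $Q$. The correspondence is continuous in both directions.

In (2), the term of each factor $W$ cancels $Z_{v_j}$, and $Z_{v'_j}=u_j^\top y_j=1$. What remains is $Z_T=c+Q(u)$. ∎

### 4.2 The BP iteration on a hub

A *sweep* updates the messages leaving $T$ and then those leaving the factors $W$. It is an ordinary serial schedule without damping. The term with $\Lambda$ in (3) plays the role of the shift in the tensor power method (Kolda & Mayo, 2011).

**Lemma 3.** *If $\Lambda$ is large, repeated sweeps approach $\mathrm{Fix}$ from all initial messages. They approach $\mathrm{Opt}$ from all initial messages in a neighborhood of $\mathrm{Opt}$.*

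*Proof.* Every sweep after the first performs $u_j\leftarrow A_ju_j$ and $y_j\leftarrow A_jy_j$ for all $j$ at once, up to scale. The ratios of the entries of $A_j$ are bounded by those of $A$. By (Birkhoff, 1957), the largest Hilbert projective distance $e$ between $u_j$ and $y_j$ shrinks by a fixed factor in each sweep.

Let $\mathcal A=A(u_1u_1^\top,\dots,u_{sk}u_{sk}^\top)$, a function on a product of $sk$ spheres. If $e=0$, the new $u_j$ is the normalization of $u_j+\nabla_j\mathcal A/(2\mathcal A)$. This is a gradient step with step size at most $1/(2\Lambda)$, and the derivatives of $\mathcal A$ do not depend on $\Lambda$. In general the new point differs from this one by $O(e)$. For large $\Lambda$ we therefore have
$$\mathcal A_{\rm new}\ge\mathcal A+c_1|\nabla\mathcal A|^2-c_2e$$
with constants $c_1,c_2>0$.

Summing over sweeps shows that $\nabla\mathcal A\to0$. Every limit point is thus a positive solution of (5). If we start close to $\mathrm{Opt}$, the sum of the errors $e$ is small. Then $\mathcal A$ stays a fixed amount above the finitely many non-optimal values of $\tilde Z$ on $\mathrm{Fix}$, so every limit point is optimal. ∎

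### 4.3 Connecting hubs

To obtain large models from factors of bounded size, we give a hub additional variables $\ell_1,\dots,\ell_r\in\{-1,1\}$, called *links*, which enter its factor $T$. A *network* consists of $N$ copies of such a hub and of positive factors $G$ on the links, with every link in exactly one factor $G$. We identify each $G$ with its multi-affine extension.

**Lemma 4.** *Let $Q$ be admissible and let $\phi_1,\dots,\phi_r$ be even polynomials on $M$. There are $c,\eta>0$ and a hub with $r$ links with the following property. For every network, $\mathrm{Fix}$ is homeomorphic to the critical set on $M_+^N$ of*
$$\prod_{h=1}^N\big(c+Q(u_{(h)})\big)\prod_G G(\eta\phi),\tag{6}$$
*where the $i$-th link of hub $h$ is given the value $\eta\phi_i(u_{(h)})$. At corresponding points, $\tilde Z$ equals (6). If $Q$ and the $\phi_i$ have rational coefficients, the hub can be chosen rational.*

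*Proof.* Take $k$ large enough to represent the products below. Choose $K$ for $Q$ as before, and put $\Lambda=0$. For $\ell\in\{-1,1\}^r$, define
$$Q^\ell=(c+Q)\prod_i(1+\eta\ell_i\phi_i)-c .$$
For small $\eta$ we have $|\eta\phi_i|<1$, every $Q^\ell$ has positive coefficients in degree $2k$, and the tensor $A^\ell$ obtained from $Q^\ell$ by (3) still satisfies (4). Build $T$ from the tensors $2^{-r}A^\ell$. All the constants can be taken rational.

Contracting the links with any incoming messages $\nu_i$ gives a positive combination of the $A^\ell$, which satisfies (4). The proof of Lemma 2 then shows that, at a fixed point, the loops of each hub describe a single point $u\in M_+$. After the loops are contracted, the hub becomes the product
$$(c+Q(u))\prod_i\tfrac12\big(1+\eta\ell_i\phi_i(u)\big).$$
Its message to link $i$ is therefore the distribution with mean $\eta\phi_i(u)$. Consequently, $\nu_i(\ell_i)$ is proportional to $G(\eta\phi)$ with the argument of that link replaced by $\ell_i$. All messages are now determined by the points $u_{(h)}$.

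The remaining equations (5) say that $u$ is critical for
$$(c+Q(u))\prod_i\sum_{\ell_i}\nu_i(\ell_i)\,\tfrac12\big(1+\eta\ell_i\phi_i(u)\big),\tag{7}$$
with the $\nu_i$ held fixed. Up to scale, the $i$-th sum is the factor $G$ as a function of that one argument. Hence the logarithmic derivative of (7) is the logarithmic derivative of (6) with respect to this hub. This proves the first claim.

The sums in (7) are the terms $Z_{\ell_i}$, so they cancel in (2). Since $Z_G=G(\eta\phi)$, the value of $\tilde Z$ is (6). ∎

## 5 Universality

### 5.1 Critical points of polynomials

We can now prove the main result.

**Theorem 1.** *Let $f$ be a polynomial such that $-f$ is coercive. There is a strictly positive pairwise model, on a graph made of triangles with one common vertex, such that:*

- *$\mathrm{Fix}$ is homeomorphic to $\operatorname{Crit}f$;*
- *at corresponding points, $\tilde Z=f+\mathrm{const}$;*
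- *BP with a fixed serial schedule approaches $\mathrm{Fix}$ from every start, and approaches $\mathrm{Opt}$ from every start near $\mathrm{Opt}$.*

*Proof.* The proof has three parts. We move the critical set onto a sphere, build a smooth function with this critical set, and approximate it by an admissible polynomial without disturbing the critical set.

Apply (F5) to $\operatorname{Crit}f$ and replace $f(z)$ by $f(z)-|z'-\pi(z)|^2$. The new critical set is the graph of $\pi$ over the old one, with the same critical values, and $-f$ remains coercive. So we may assume that $f$ is defined on $\mathbb R^n$ and that $\operatorname{Crit}f$ lies on a sphere $|z|=R$.

Let $s=1$ and $q=n+1$. Use orthonormal coordinates $(u_0,u_\perp)\in\mathbb R\times\mathbb R^n$ on $\mathbb R^q$, with $u_0=\mathbf 1^\top u/\sqrt q$. The even polynomial map
$$z(u)=u_0u_\perp$$
satisfies $|z|^2=u_0^2(1-u_0^2)$ on $M$. It maps the cap $u_0>1/\sqrt2$ diffeomorphically onto the open ball of radius $1/2$. Let $D_r$ be the part of this cap where $|z|\le r$, and fix $r$ so small that $D_{3r}$ is a compact subset of $M_+$. Apply (F3) to $-f$ and $|z|^2$. After rescaling the argument of $f$, we may assume that $R<r$ and
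$$\nabla f(z)\ne\lambda z\qquad\text{for all }|z|\ge r,\ \lambda\ge0.\tag{8}$$

For the second part, note that $B=u_0^{2q}$ is admissible. Choose a smooth function $\Psi_0$ of $u_0^2$ with these properties:

- it equals $B$ outside $\pm D_{3r}$ and exceeds $B$ in the interior of $\pm D_{3r}$;
- it equals 2 on $\pm D_r$;
- its derivative is positive at all remaining values $u_0^2>0$.

Let $\chi$ be a smooth even cutoff, equal to 1 on $D_{2r}$ and supported in the interior of $\pm D_{3r}$. Put
$$\Psi=\Psi_0+\delta\,\chi\, f(z(u)).$$
For small $\delta>0$, this function satisfies the hypotheses of Lemma 1.

On $D_r$ we have $\Psi=2+\delta f$. On $D_{2r}\setminus D_r$, its gradient in the coordinates $z$ is $\delta\nabla f-\lambda z$ with $\lambda\ge0$, which is non-zero by (8). On the rest of the closure of $M_+$, the gradient of $\Psi_0$ is bounded away from zero, so small $\delta$ creates no critical point. Thus the critical set of $\Psi$ in the closure of $M_+$ is the copy $C\subset D_r$ of $\operatorname{Crit}f$.

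For the third part, let $\kappa>1/2$ solve $\kappa(1-\kappa)=R^2$. The even polynomial
$$g(u)=(u_0^2-\kappa)^2+|(\nabla f)(z(u))|^2$$
vanishes on $M$ exactly at $\pm C$. Here we use that $\operatorname{Crit}f$ lies on a sphere: the first term excludes its other preimages. By (F2) on $D_r$, and by compactness elsewhere, there are $N$ and $c_0$ with
$$g^N+|\nabla g^N|\le c_0|\nabla\Psi|\qquad\text{on }M_+.\tag{9}$$

The function $\Psi-2-\delta f(z(u))$ vanishes near $\pm C$. So it equals $g^Nh$ for a smooth even function $h$ on $M$. Approximate $h$ in the $C^q$ norm by an even polynomial $h'$, and put
$$Q=2+\delta f(z(u))+g^Nh'.$$
Then $Q-\Psi=g^N(h'-h)$. If the approximation is close enough, $Q$ is admissible by Lemma 1, and (9) gives $|\nabla Q-\nabla\Psi|\le\frac12|\nabla\Psi|$ on $M_+$. Hence the critical set of $Q$ on $M_+$ is exactly $C$, and there $Q=2+\delta f$.

Apply Lemmas 2 and 3 to $Q$, divide $T$ by $\delta$, and replace $T$ by a star as in §3.3. Each loop forms a triangle with the center of the star. ∎

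### 5.2 Topology of the set of fixed points

Brouwer's theorem gives no reason why a fixed point set should not be, for example, a single circle. For BP this is impossible.

**Theorem 2.** *In any model, if all fixed points are optimal, then there is exactly one fixed point. In particular, $\mathrm{Fix}$ is a point or is disconnected.*

*Proof.* We use block ascent of the kind introduced in (Teh & Welling, 2001). For positive variable beliefs $\mu=(\mu_v)_{v\in V}$, let $\Phi(\mu)$ be the maximum of the dual objective over hyperedge beliefs with these marginals. Each inner problem is an entropy maximization with a unique positive solution, which depends smoothly on $\mu$. So $\Phi$ is smooth, and taking variable beliefs maps $\mathrm{Fix}$ homeomorphically onto its critical set $S$.

Fix all variable beliefs except $\mu_v$. The entropy terms that vary are
$$H(\mu_v)+\sum_{a\ni v}\big(H(\mu_a)-H(\mu_v)\big).$$
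The first term is strictly concave. The others are conditional entropies, which are concave. Thus $\Phi$ is strictly concave in $\mu_v$.

Maximizing over $\mu_v$ is the exact variational problem on a tree with prescribed leaf marginals. The tree has center $v$, the factors $a\ni v$, and a separate leaf for each occurrence of another variable in these factors. At the optimum, the conditional distribution of $x_v$ given the leaves is the Gibbs one. Hence the maximizer satisfies $\mu_v\ge\epsilon$, where $\epsilon>0$ depends only on the model.

Let $\Delta$ be the compact convex set on which all $\mu_v\ge\epsilon$. Maximizing over each variable in turn defines a continuous map $\Gamma\colon\Delta\to\Delta$. We have $S\subset\Delta$. The map $\Gamma$ fixes every point of $S$ and strictly increases $\Phi$ at every other point.

Suppose that all fixed points are optimal. Then $S$ is the set where $\Phi$ attains its maximum $\Phi^*$. By (F4), for some $\eta>0$ the set $U=\{\mu\in\Delta\mid\Phi(\mu)>\Phi^*-\eta\}$ retracts onto $S$. On the compact set $\Delta\setminus U$, each application of $\Gamma$ gains at least a fixed positive amount. So some iterate of $\Gamma$ maps $\Delta$ into $U$. It follows that $S$ is a retract of the convex set $\Delta$, and hence $\mathrm{Fix}$ is contractible.

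By §3.1 and (F4), $\mathrm{Fix}$ has non-zero homology in its top dimension. That dimension must be zero, so $\mathrm{Fix}$ is one point. The last assertion follows because $\tilde Z$ is constant on connected components. ∎

For algebraic sets, there is no other restriction.

**Theorem 3.** *Let $Y_1,Y_2$ be non-empty compact algebraic sets. There is a model as in Theorem 1 in which $\mathrm{Opt}$ is homeomorphic to $Y_1$ and $\mathrm{Fix}\setminus\mathrm{Opt}$ is homeomorphic to $Y_2$.*

*Proof.* By Theorem 1, it suffices to find a coercive polynomial whose global minimizers form a copy of $Y_1$ and whose other critical points form a copy of $Y_2$. We first do this with one point in place of $Y_2$.

By (F5), we may assume that $Y_1=\{p=0\}$ lies on a sphere $|z-z_0|=R$ and contains the origin. Take an even $k>\deg p$ and put
$$P(z)=p(z)^2+(|z-z_0|^2-R^2)^k .$$
Then $P\ge0$, its zero set is $Y_1$, and its leading form is $|z|^{2k}$. Define the coercive polynomial
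$$f(t,y,w)=t^{2k}P(y/t)+\epsilon\big[(2k+1)t^{2k+2}-(2k+2)t^{2k+1}+|w|^2\big],$$
where the dimension of $w$ is chosen below.

All its critical points have $w=0$. For $t=0$ we have $f=|y|^{2k}+\epsilon|w|^2$, and the only critical point is the origin. For $t\ne0$, use $z=y/t$ as a coordinate. The critical equations become
$$\nabla P(z)=0,\qquad 2kP(z)=\epsilon(2k+1)(2k+2)\,t(1-t).$$
By (F1), for small $\epsilon>0$ they force $P(z)=0$, and then $t=1$. So $\operatorname{Crit}f$ consists of the origin, where $f=0$, and a copy $Y_1'$ of $Y_1$, where $f=-\epsilon$.

Next we place a copy of $Y_2$ in the level set $f=0$, passing through the origin. By (F5) and an affine change of coordinates, we may regard $Y_2$ as an algebraic subset $\{p_2=0\}$ of the ellipsoid
$$|\omega|^2=t\,\big(2k+2-(2k+1)t\big)$$
that contains $(t,\omega)=(0,0)$. Let $w$ have the dimension of $\omega$. Since $P(0)=0$, the map $(t,\omega)\mapsto(t,0,t^k\omega)$ is a homeomorphism from the ellipsoid onto $\{y=0,\ f=0\}$. The image $Y'_2$ of $Y_2$ is algebraic: it is cut out of this set by the polynomial $t^{L}p_2(t,w/t^k)$, for $L$ large.

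Finally we make all of $Y'_2$ critical. Let $\gamma_0\ge0$ be a polynomial with zero set $Y'_1\cup Y'_2$. After adding $f^2(f+\epsilon)^2$, we may assume that it is coercive. Choose a closed ball outside which $f$ and $\gamma_0$ are positive and the conclusion of (F3) holds for them. Since $\gamma_0$ vanishes on $\operatorname{Crit}f$, (F2) gives a power $\gamma$ of $\gamma_0$ with $|\nabla\gamma|\le C|\nabla f|$ on the ball. Put
$$f_1=f^3+\eta f\gamma^2,\qquad\text{so that}\qquad \nabla f_1=(3f^2+\eta\gamma^2)\nabla f+2\eta f\gamma\nabla\gamma .$$
For $\eta>0$, the polynomial $f_1$ is coercive and has no critical point outside the ball. Inside the ball, the bound $|2\eta f\gamma|\le\sqrt\eta\,(f^2+\eta\gamma^2)$ gives
$$|\nabla f_1|\ge(1-C\sqrt\eta)\,(f^2+\eta\gamma^2)\,|\nabla f|.$$
For small $\eta$, a critical point of $f_1$ thus satisfies $\nabla f=0$ or $f=\gamma=0$. Conversely, all such points are critical. Hence $\operatorname{Crit}f_1=Y'_1\cup Y'_2$, with $f_1=-\epsilon^3$ on $Y'_1$ and $f_1=0$ on $Y'_2$. ∎

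By the Nash–Tognoli theorem (Bochnak et al., 1998, Chapter 14), every closed smooth manifold is diffeomorphic to an algebraic set. Theorems 2 and 3 therefore give the following.

**Corollary.** *A non-empty closed smooth manifold is homeomorphic to the set of BP fixed points of some model if and only if it is a point or is disconnected.*

### 5.3 Uniqueness and the Bethe partition function

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability over the reals of polynomial equations and inequalities with integer coefficients. It lies between NP and PSPACE (Schaefer & Štefankovič, 2017).

We use the following result of (Abrahamsen et al., 2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms
$$z_h=1,\qquad z_h+z_i=z_j,\qquad z_hz_i=1\tag{10}$$
has a solution with all unknowns in $[\frac12,2]$.

**Theorem 4.** *For models given by tables of positive rational potentials $\psi$, the following problems are $\exists\mathbb R$-complete:*

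- *deciding whether BP has more than one fixed point;*
- *deciding whether $Z_{\rm B}$ is at least a given rational number.*

*Both remain complete when all variables are binary, each lies in two factors, and the factors come from a fixed finite set.*

*Proof.* The first problem asks for two distinct normalized positive solutions of (1). The second asks for one such solution at which the rational function (2) is large enough. Both conditions have existential formulas of polynomial size, so both problems are in $\exists\mathbb R$. Note that the primal view has removed the logarithms from the second problem.

For hardness, we first construct two fixed hubs with $s=q=2$. Put $w=u^1_1-u^1_2$ and $w'=u^2_1-u^2_2$. These are coordinates that identify $M_+$ with $(-1,1)^2$. Define the even polynomials
$$\sigma=w^2+w'^2,\qquad \xi=\tfrac12w^2+2w'^2 .$$
On $M$ we have $0\le\sigma\le4$, and $\sigma<1$ only inside $\pm M_+$. On the circle $\sigma=\frac12$ in $M_+$, the ratio $\xi/\sigma$ takes exactly the values in $[\frac12,2]$.

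Since $4-\sigma=(u^1_1+u^1_2)^2+(u^2_1+u^2_2)^2$, the polynomial $B=(4-\sigma)^2$ is admissible. For $d\in\{1,2\}$, choose a smooth function $\Psi_d\ge B$ of $\sigma\in[0,4]$ that equals $B$ for $\sigma\ge1$ and satisfies
$$\Psi_d'(\sigma)=-(\sigma-\tfrac12)^d\,\omega_d(\sigma),\qquad\omega_d\text{ smooth, and positive on }[0,2].\tag{11}$$
To obtain one, let $\omega_d$ be dictated by $B$ on $[\frac34,4]$, extend it positively to $[0,\frac34]$, and make it large on part of $(\frac12,\frac34)$.

Approximate $\omega_d$ by a rational polynomial and $\Psi_d(0)$ by a rational number. By Lemma 1, we get an admissible rational polynomial $Q_d(\sigma)$ that again satisfies (11). Apply Lemma 4 to $Q_d$, with six links of type $\xi$ and six of type $\sigma$.

Now take a system (10). Give each occurrence of an unknown its own copy, and join the copies in a chain by equations $z_h=z_i$. Let $N$ be the resulting number of unknowns, and take one hub for each. Represent the four kinds of equations by the polynomials
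$$\xi_h-\sigma_h,\qquad \xi_h+\xi_i-\xi_j,\qquad\xi_h\xi_i-\sigma_h\sigma_i,\qquad\xi_h-\xi_i,$$
and add the polynomials $\sigma_h-\sigma_{h+1}$ for $h<N$. Each $\xi_h$ and each $\sigma_h$ occurs at most three times.

For every polynomial $g$ in this list, take two disjoint tuples $\ell,\ell'$ of unused links of the required hubs and types. Join them by the factor
$$G=1-\tfrac1{10}\,g(\ell)g(\ell').$$
It is multi-affine, and it is positive because $|g|\le3$ on signs. Join the remaining links in pairs by constant factors. By Lemma 4, the fixed points are the critical points on $(-1,1)^{2N}$ of
$$\mathcal F=\sum_h\log\big(c+Q_d(\sigma_h)\big)+\sum_g\log(1-\delta_g\,g^2),$$
where $\delta_g>0$. At these points, $\log\tilde Z=\mathcal F$. Moreover, (10) is solvable if and only if some point satisfies
$$\sigma_h=\tfrac12\ \text{ for all }h,\qquad g=0\ \text{ for all }g.\tag{12}$$

Let $d=2$. Each $g$ is homogeneous in the coordinates $w_h,w'_h$. Together with (11), this shows that every term of $\mathcal F$ has a non-positive derivative in the radial direction. At a critical point all these derivatives must vanish. So every $g$ is zero and every $\sigma_h$ is $0$ or $\frac12$. Conversely, at such a point the gradient of every term vanishes.

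The polynomials $\sigma_h-\sigma_{h+1}$ force all $\sigma_h$ to be equal. Hence the fixed points are the origin and the solutions of (12). There is more than one if and only if (10) is solvable.

Let $d=1$. Now $Q_1$ has its only maximum on $[0,2]$ at $\frac12$. Thus $\mathcal F\le N\log(c+Q_1(\frac12))$, with equality exactly at the solutions of (12), which are then critical points. Hence $Z_{\rm B}\ge(c+Q_1(\frac12))^N$ if and only if (10) is solvable. ∎

By §3.3, Theorem 4 also holds for pairwise models with bounded degrees and bounded domains.

## 6 Conclusion

We have determined what the primal view implies about the shape of the set of BP fixed points. It forces a model with several fixed points to have a non-optimal one. Beyond this, the optimal and the non-optimal fixed points can be arbitrary compact algebraic sets, even on graphs of treewidth two, where exact inference is easy.

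Theorem 4 explains why known conditions for uniqueness are only sufficient. No necessary and sufficient condition can be checked in polynomial time unless $\mathrm P=\exists\mathbb R$. Non-uniqueness does not even have short certificates unless $\mathrm{NP}=\exists\mathbb R$.

The results have limits. Our models are special, since for generic potentials there are finitely many fixed points. The domains in Theorems 1 and 3 grow with the target. Theorem 3 realizes algebraic sets, while in general we only know that $\mathrm{Fix}$ is a union of connected components of one. Finally, each construction needs either factors of higher order or variables with more than two states. It therefore says nothing about models that are both binary and pairwise.
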